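\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{\Large Burkhardt's label propagation for graph connectivity\\
  takes $\log^{2\pm o(1)} n$ steps in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
  Burkhardt gave a deterministic label propagation algorithm for connected
  components in which every step replaces each directed edge by one new
  edge. He conjectured that it converges in $O(\log n)$ steps on every
  $n$-vertex graph, and his PRAM, Stream-Sort, and MapReduce theorems assume
  this. To our knowledge no polylogarithmic bound had been proved for general
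  graphs.

  We show that the conjecture is false. There are graphs with at most $2n$ edges
  and bounded diameter on which, for a suitable numbering of the vertices, the
  algorithm needs $(1-o(1))\log^2 n/\log\log n$ steps. We also prove that it
  converges in $O(\log^2 n\log\log n)$ steps on every graph and for every
  numbering. This determines its worst case up to a factor of $O((\log\log
  n)^2)$ and gives unconditional bounds for it in the PRAM and Stream-Sort
  models.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a simple, undirected graph with $n$ numbered vertices and $m$
edges. The connected components of $G$ are known once each vertex is labeled by
the least vertex of its component. Burkhardt~\cite{burkhardt} proposed a very
short parallel algorithm for this task. Each edge is split into two opposite
arcs, and each vertex $v$ starts with the least vertex of its closed
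neighborhood as its label $L(v)$. Then the following rule is applied to all arcs
at once, over and over.

\begin{itemize}
\item If $u=L(v)$, the arc $(v,u)$ is reversed (\emph{symmetrization}).
  Otherwise it becomes $(u,L(v))$, and $u$ adopts $L(v)$ if this is less than
  its own label (\emph{label propagation}).
\end{itemize}

The number of arcs never grows, so a step takes linear work and the only
question is the number of steps. On a sequentially numbered path the distance
from a vertex to its label grows like the Fibonacci numbers. On the evidence of
paths and of experiments on large graphs, Burkhardt conjectured that $O(\log n)$
steps always suffice~\cite[Conjecture~1]{burkhardt}. All four theorems of his
paper assume this conjecture.

We disprove the conjecture and prove a nearly matching upper bound. The worst
case is $\log^2 n$ steps, to within a factor of $O(\log\log n)$ in either
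direction.

\section{\label{sec:contribution}Our contribution}
The algorithm has \emph{converged} when every vertex is labeled by the least
vertex of its component. Logarithms are to base two.

\begin{theorem}
  \label{thm:lower}
  For every sufficiently large $n$ there is a connected graph on
  $\{1,\ldots,n\}$, with at most $2n$ edges and diameter $O(1)$, on which
  Burkhardt's algorithm needs at least $(1-o(1))\log^2 n/\log\log n$ steps to
  converge.
\end{theorem}

\begin{theorem}
  \label{thm:upper}
  Burkhardt's algorithm converges in $O(\log^2 n\log\log n)$ steps on every
  $n$-vertex graph, for every numbering of the vertices.
\end{theorem}

\begin{table}[t]
\centering
\caption{\label{tab:compare}Worst-case number of steps of Burkhardt's algorithm.}
\begin{tabular}{llll}
  \toprule
  Graphs & Steps & Status & Reference \\
  \midrule
  sequentially numbered paths & $O(\log n)$ & proved & Burkhardt~\cite{burkhardt} \\
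  all & $O(\log n)$ & conjectured & Burkhardt~\cite{burkhardt} \\
  \midrule
  sparse, bounded diameter & $\Omega(\log^2 n/\log\log n)$ & proved & This paper \\
  all & $O(\log^2 n\log\log n)$ & proved & This paper \\
  \bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares these bounds with the earlier ones. The lower
bound comes from a way to delay the algorithm. Given a graph $H$ of bounded
diameter with $m$ edges, we build a graph of bounded diameter with $O(m\log m)$
edges that takes $2\log m$ steps or more to turn into $H$. This can be repeated
about $\log n/\log\log n$ times. For the upper bound we show that the number of
distinct labels halves every $O(\log n\log\log n)$ steps.

We do not close the gap between the two bounds, and in particular we do not
decide whether $O(\log^2 n)$ steps suffice. Both theorems concern the principal
algorithm of~\cite{burkhardt}, called Algorithm~1 there. Algorithms~2 and~3 of
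that paper use a modified rule, which we do not analyze. Their stated bounds
were derived from the conjecture and so would need a different proof.

Sections~\ref{sec:model} and~\ref{sec:related} cover the models and earlier
work. Section~\ref{sec:core} gives the algorithm and its basic properties. The
two theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, which
are independent of each other, and are applied in Section~\ref{sec:pram}. The
appendices verify two gadgets of constant size.

\section{\label{sec:model}Computational models}
Theorems~\ref{thm:lower} and~\ref{thm:upper} count synchronous steps and do not
depend on a machine model. Two models appear in Section~\ref{sec:pram}. In a
Combining CRCW PRAM, processors share a memory, and simultaneous writes to a cell
store their minimum. In Stream-Sort~\cite{aggarwal}, a machine with a small
memory scans one stream while writing the next, and the stream may be sorted
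between passes.

\section{\label{sec:related}Related work}
Connected components can be found faster by other methods. Shiloach and
Vishkin~\cite{sv} gave a deterministic $O(\log n)$-time CRCW algorithm in
1982. In the massively parallel model, graphs whose components have diameter at
most $D$ take $O(\log D+\log\log n)$ rounds. This was shown with randomization
by Behnezhad et al.~\cite{behnezhad}, following Andoni et al.~\cite{andoni}, and
deterministically by Coy and Czumaj~\cite{coy}. These results concern different
algorithms and give no bound for the rule above.

Very simple labeling rules have been harder to analyze. Kiveris et
al.~\cite{kiveris} proved an $O(\log^2 n)$ bound for their Two-Phase
algorithm. Andoni et al.~\cite[Appendix~I]{andoni} gave a graph of small
diameter that is hard for an algorithm of Rastogi et al.~\cite{rastogi}.

The closest work is that of Liu and Tarjan~\cite{lt19,lt22}. They proved $O(\log
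n)$ bounds for their algorithms R and RA, $O(\log^2 n)$ bounds for their
algorithms S and A, and an $\Omega(\log^2 n)$ bound for S. As reported
in~\cite{burkhardt}, they also conjectured that an earlier version of
Burkhardt's algorithm takes $O(\log n)$ or possibly $O(\log^2 n)$ steps.

We borrow two ideas from them. Their lower bound uses a \emph{generator}, a
graph that turns into a prescribed graph after one round. Our lower bound also
builds its input backwards, and the timers of Appendix~\ref{sec:clean} are
adapted from their generator. Iterating that generator multiplies the size by a
constant per round, which here would give only $\Omega(\log n)$ steps, so we
need a much cheaper delay. Their upper bound for A halves the number of
non-leaves by using the logarithm of the difference between a vertex and its
parent as a potential, an idea they take from Tarjan and van
Leeuwen~\cite{tvl}. Our upper bound follows this plan and uses this
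potential. It needs further arguments, because in Burkhardt's algorithm a vertex
that is no longer a label can still pass labels to other vertices much later.

\section{\label{sec:core}Principal algorithm}
An arc $(v,u)$ points \emph{down} if $v>u$ and \emph{up} if $v<u$. Equal arcs
stay equal, so we ignore multiplicities. We will run the algorithm from general
states.

\begin{definition}
  A \emph{state} consists of a finite ordered set $V$, a set of arcs without
  loops, and labels $L\colon V\to V$ such that
  \begin{enumerate}
  \item[(S1)] $L(v)\le v$ for every $v$, and $L(v)\le u$ for every arc $(v,u)$;
  \item[(S2)] if $L(v)\ne v$ then $v$ and $L(v)$ are joined by an arc, in one
    direction or the other.
  \end{enumerate}
  A vertex $v$ is a \emph{root} if $L(v)=v$.
\end{definition}

The initial state $I(G)$ has both arcs of every edge of $G$, and each vertex is
labeled by the minimum of its closed neighborhood. We write $E_k$ and $L_k$ for
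the arcs and labels at \emph{time} $k$, that is, after $k$ steps. Let
$S_k=L_k(V)$ be the set of labels in use. Components of a state are taken with
directions ignored.

\begin{algorithm}[t]
\caption{\label{alg:core}(Burkhardt~\cite{burkhardt})}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
  \State $L_{k+1}:=L_k$ and $E_{k+1}:=\emptyset$
  \ForAll{$(v,u)\in E_k$}
    \If{$u=L_k(v)$}
      \State add $(u,v)$ to $E_{k+1}$ \Comment Symmetrization
    \Else
      \State add $(u,L_k(v))$ to $E_{k+1}$ \Comment Label propagation
      \State $L_{k+1}(u):=\min\{L_{k+1}(u),L_k(v)\}$
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By (S1), symmetrization creates only up arcs and label propagation creates only
down arcs. Hence $L_{k+1}(u)$ is the minimum of $L_k(u)$ and all $w$ with
$(u,w)\in E_{k+1}$.

\begin{claim}
  \label{clm:basic}
  A step of Algorithm~\ref{alg:core} takes a state to a state, and the following
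  hold.
  \begin{enumerate}
  \item[(a)] Labels never increase, $S_{k+1}\subseteq S_k$, and every arc of
    $E_{k+1}$ has its smaller end in $S_k$.
  \item[(b)] If $(v,u)\in E_k$ then $L_{k+1}(u)\le L_k(v)$.
  \item[(c)] If $u=L_k(v)\ne v$ then $(v,L_j(u))\in E_{j+1}$ for $j=k$ or
    $j=k+1$. Hence $L_{k+2}(v)\le L_k(L_k(v))$ for all $v$.
  \item[(d)] The components do not change.
  \end{enumerate}
\end{claim}

\begin{proof}
  Property (S1) and parts (a) and (b) are immediate from the rule. Let
  $u=L_k(v)\ne v$. An arc $(v,u)$ becomes $(u,v)$, and an arc $(u,v)\in E_j$
  becomes $(v,L_j(u))$. With (S2) this gives (c). It also shows that $v$ remains
  joined to $u$ if its label is unchanged, since in the second case an unchanged
  label forces $L_k(u)=u$. A new label arrives together with an arc, so (S2) is
  preserved.

  For (d), every new arc lies in an old component by (S2). Conversely, $v$ is
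  connected to $u=L_k(v)$ in $E_{k+1}$, by induction along the vertex order: if
  $v\ne u$ then $v$ is adjacent to $u$ or to $L_k(u)$. For each $(v,w)\in E_k$,
  the vertex $w$ is adjacent in $E_{k+1}$ to $v$ or to $L_k(v)$, and so is still
  connected to $v$.
\end{proof}

The next claim says what happens when a vertex $v$ prefers a label $u$ to
another candidate $x$.

\begin{claim}
  \label{clm:zip}
  Let $(v,x)\in E_j$, $u=L_j(v)$, and $y=L_{j+1}(x)$. Then $y\le u\le x$ and
  $L_{j+3}(y)\le L_j(u)$.
\end{claim}

\begin{proof}
  The first part follows from (S1) and Claim~\ref{clm:basic}(b). If $u=x$ or
  $u=y$, the second part holds because labels never increase. Otherwise the arc
  becomes $(x,u)\in E_{j+1}$ and then $(u,y)\in E_{j+2}$, so $L_{j+3}(y)\le
  L_{j+2}(u)\le L_j(u)$.
\end{proof}

\section{\label{sec:lower}Lower bound on convergence}
All graphs and states in this section have the same least vertex $z$, which is
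always a root.

The construction rests on the following behavior. If each edge of a tree
carries just one arc, pointing down to the parent, then two steps perform one
round of pointer doubling. After $j$ rounds the tree has separated into classes
according to depth modulo $2^j$. A small label placed on a leaf moves toward the
root inside a single class, so many labels can share a path without meeting. We
will make them all meet in the same round, in prescribed pairs. The input,
however, has two arcs on each edge, and so we also need gadgets that produce
such a tree.

\subsection{Charges and simulation}
\begin{definition}
  A \emph{charge on $w$} is a vertex $v>w$ with label $w$ whose only arcs are
  $(v,w)$ and $(w,v)$.
\end{definition}

A charge is not a label and never becomes one, so we do not distinguish states
that differ only in the names of charges. If $v$ is a charge on $w$ at time $k$,
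its arcs affect no other vertex in the next two steps, and at time $k+2$ they
are
\begin{equation}
  \label{eq:charge}
  (L_k(w),v)\quad\text{and}\quad(v,L_{k+1}(w)).
\end{equation}
If $L_k(w)=L_{k+1}(w)$, the charge has \emph{moved} to this vertex. Otherwise we
say that it has \emph{split}.

\begin{definition}
  A state $\sigma$ \emph{simulates} a state $\sigma'$ on a subset of its
  vertices if, after any number of steps, each vertex of $\sigma'$ has the same
  label in both runs. We write $\sigma\to_k\sigma'$ if the state reached from
  $\sigma$ in $k$ steps simulates $\sigma'$.
\end{definition}

If $\sigma\to_k\sigma'$ and $\sigma'\to_l\sigma''$ then
$\sigma\to_{k+l}\sigma''$. The following rules let us discard vertices.

\begin{claim}
  \label{clm:remove}
  A state simulates the state obtained by deleting a set $P$ of vertices, with
  their arcs, in each of these cases.
  \begin{enumerate}
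  \item[(R1)] Each $v\in P$ is the larger end of exactly one arc, the other end
    of this arc is $L(v)$, and no other arc meets $P$. We call such a set
    \emph{pendant}.
  \item[(R2)] $z\notin P$, and no arc joins $P$ to a vertex outside
    $P\cup\{z\}$.
  \item[(R3)] $P$ consists of one of two charges on the same vertex.
  \end{enumerate}
\end{claim}

\begin{proof}
  In the first two cases, (S2) shows that vertices outside $P$ have labels
  outside $P$, so arcs that avoid $P$ continue to avoid it. In (R1) the arc of
  $v$ becomes $(L(v),v)$ or $(v,L(L(v)))$. It changes no label except that of
  $v$, and it again joins $v$ to its label. In (R2) the arcs within
  $P\cup\{z\}$ stay there and cannot change the label of $z$. So in both cases
  the condition persists and the other vertices are unaffected.

  In (R3) neither charge ever becomes a label or the smaller end of an arc. By
  symmetry they always have equal labels and corresponding arcs, and they create
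  the same arcs among the other vertices. One of them is therefore redundant.
\end{proof}

The \emph{down state} of a graph $H$ has just the down arc of each edge, and
each vertex is labeled by the minimum of its closed neighborhood. Let $C(H)$ be
the down state with one charge added on every vertex of $H$.

\begin{lemma}
  \label{lem:start}
  Let $H$ be a connected graph with at least one edge. Replacing each edge of
  $H$ by a connected gadget with $13$ edges gives a graph $G$ with
  $I(G)\to_5 C(H)$.
\end{lemma}

A charge in the way of a moving label would split and send out a second copy of
that label. The next lemma clears the charges from the interior of a tree.

\begin{definition}
  Let $X$ be an ordered set of \emph{colors} with least element $z$. A
  \emph{colored tree} $F$ is a tree rooted at $z$ in which every other vertex is
  larger than its parent and than all colors, and every leaf $s$ has depth at
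  least two and a color $x(s)\in X$. The graph $G(F)$ on $X\cup V(F)$ consists of
  $F$ and the edges $\{s,x(s)\}$. The state $D(F)$ is the down state of $G(F)$
  with one charge on each color and each leaf, and no other charges.
\end{definition}

\begin{lemma}
  \label{lem:clean}
  Let $F$ be a colored tree. Replacing each edge of $G(F)$ by a connected gadget
  of bounded size gives a graph $G'$ with $C(G')\to_6 D(F)$.
\end{lemma}

Lemmas~\ref{lem:start} and~\ref{lem:clean} are proved in
Appendices~\ref{sec:start} and~\ref{sec:clean}.

\subsection{The delay tree}
Let $H$ be a connected graph with at least one edge, let $t,r\ge1$, and put
$R=2^t$. A \emph{cover} of $H$ is a family of $R$ walks
\[
  z=x_{q,0},\ x_{q,1},\ \ldots,\ x_{q,r}\qquad(0\le q<R)
\]
in which each move follows an edge or stays in place, and every edge is used at
least once. We build a colored tree from a cover, with $X=V(H)$.

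Let $Y_0$ be a single vertex. For $b\ge1$, form $Y_b$ by joining a new root to
the roots of two copies of $Y_{b-1}$ by paths of lengths $2^b$ and
$2^b+2^{b-1}$. By induction $Y_b$ has $5b2^{b-1}$ edges and $2^b$ leaves, one at
each depth $2^{b+1}-2+q$ with $0\le q<2^b$.

Now take a path of length $4Rr+2R$ from $z$, called the \emph{trunk}. For $0\le
i\le r$, join the trunk vertex of depth $4Ri+2R$ to the root of a copy of $Y_t$
by a path of length two. For each $0\le q<R$ this copy has a leaf $s_{q,i}$ at
distance $2R+q$ from the trunk, so that
\begin{equation}
  \label{eq:depth}
  \operatorname{depth}(s_{q,i})=4R(i+1)+q.
\end{equation}
Give $s_{q,i}$ the color $x_{q,i}$, and number the new vertices above $V(H)$ in
order of depth. The result is a colored tree $F$ with $O(trR)$ edges.

Let $p$ be the parent map of $F$, with $p(z)=z$. For a leaf $s$ let
$s[\ell]=p^{\ell-1}(s)$ be the $\ell$th vertex on the way from $s$ to $z$. By
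\eqref{eq:depth}, $s[\ell]\ne z$ for $\ell\le4R$.

\begin{claim}
  \label{clm:apart}
  Let $s,s'$ be leaves, $0\le j\le t+1$, $c\in\{1,2\}$, and $c'\ge1$. If
  $s[c2^j]=s'[c'2^j]$, then either $(s,c)=(s',c')$, or $c=2$ and $c'$ is even
  and at least $4$.
\end{claim}

\begin{proof}
  The common vertex is not $z$, because $c2^j\le4R$. Hence
  \[
    \operatorname{depth}(s')-\operatorname{depth}(s)=(c'-c)2^j.
  \]
  If $s=s'$ then $c=c'$, so assume $s\ne s'$.

  Suppose $c2^j\le2R$. Then the common vertex is off the trunk, so $s$ and $s'$
  lie in one copy of $Y_t$. Their nearest common ancestor is the root of a copy
  of some $Y_b$ with $b\ge1$, at distance at least $2^{b+1}-2\ge2^b$ from
  $s$. Thus $c2^j-1\ge2^b$, which gives $j\ge b$. But the depths of $s$ and $s'$
  differ by a nonzero amount less than $2^b$, and this is not a multiple of
  $2^j$.

  The only case left is $c=2$ and $2^j=2R$. For $s=s_{q,i}$ and $s'=s_{q',i'}$
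  we have $4R(i'-i)+q'-q=2R(c'-2)$. So $q'=q$ and $c'-2=2(i'-i)\ne0$, and $c'$
  is even and at least $4$.
\end{proof}

\begin{lemma}
  \label{lem:delay}
  $D(F)\to_{2t+6}C(H)$.
\end{lemma}

\begin{proof}
  For $0\le j\le t+2$ let $V_j=\{s[c2^j]: s\text{ a leaf},\ c\ge1\}$. Define a
  state $\sigma_j$ on $X\cup V_j$, with a charge on each color, as follows.
  \begin{itemize}
  \item Each $v\in V_j\setminus\{z\}$ has the arc $(v,p^{2^j}(v))$.
  \item For each leaf $s$, the vertex $s[2^j]$ has label $x(s)$ and one further
    arc, which joins it to $x(s)$. This arc points down if $j=0$ and up
    otherwise.
  \item Every other $v\in V_j$ has label $p^{2^j}(v)$, and the colors are roots.
  \end{itemize}
  Give $\sigma_0$ also a charge on each leaf, so that $\sigma_0=D(F)$.

  We first show $\sigma_j\to_2\sigma_{j+1}$ for $j\le t+1$. Write
  $\pi=p^{2^j}$. Call the vertices $s[2^j]$ \emph{old carriers} and the vertices
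  $s[2^{j+1}]$ \emph{new carriers}. None is $z$. By Claim~\ref{clm:apart} all
  carriers are distinct, no old carrier lies in $V_{j+1}$, and $\pi(v)$ is not a
  carrier for any $v\in V_{j+1}$.

  In the first step, the arc from the old carrier of $s$ to its new carrier
  becomes $(s[2^{j+1}],x(s))$, and the new carrier takes the label $x(s)$. Every
  other arc within $X\cup V_j$ is reversed, and no other label there changes.

  In the second step the arcs between carriers and their colors are
  reversed. For each $v\in V_j\setminus\{z\}$ that is not an old carrier, the
  arc $(\pi(v),v)$ becomes $(v,L(\pi(v)))$. If $v\in V_{j+1}$ this arc is
  $(v,\pi^2(v))$, as $\pi(v)$ is not a carrier. Such a $v$ takes the label
  $\pi^2(v)$ unless it is a new carrier. A new carrier $v$ keeps its label
  $x(s)$: the vertex $\pi^2(v)=s[2^{j+2}]$ is larger than all colors unless it
  is $z$, and by \eqref{eq:depth} it can be $z$ only for the leaves $s_{q,0}$,
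  whose color is $z$.

  Each vertex of $V_j\setminus V_{j+1}$ is now the larger end of a single arc,
  which joins it to its label. No other arc meets this set, so it is
  pendant. The charges on colors have stayed, and for $j=0$ those on leaves have
  moved to colors. Rules (R1) and (R3) leave $\sigma_{j+1}$.

  It remains to show $\sigma_{t+2}\to_2C(H)$. Let $u_{q,i}=s_{q,i}[4R]$, the
  trunk vertex of depth $4Ri+q+1$. These vertices and $z$ make up
  $V_{t+2}$. The label of $u_{q,i}$ is $x_{q,i}$, and apart from charges the
  arcs are
  \[
    (x_{q,i},u_{q,i}),\qquad (u_{q,i+1},u_{q,i})\ \ (i<r),\qquad (u_{q,0},z).
  \]
  One step turns them into
  \[
    (u_{q,i},x_{q,i}),\qquad (u_{q,i},x_{q,i+1})\ \ (i<r),\qquad (z,u_{q,0}).
  \]
  In the next step, the arc from $u_{q,i}$ to its least color is reversed. If
  $i<r$ and $x_{q,i}\ne x_{q,i+1}$, the arc to the other color becomes the down
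  arc of the edge $\{x_{q,i},x_{q,i+1}\}$. So exactly the down arcs of $H$
  appear, all at once. The colors were roots until now and still have their
  charges. Delete the vertices $u_{q,0}$ by (R2) and the other $u_{q,i}$ by
  (R1). This leaves $C(H)$.
\end{proof}

\begin{proposition}
  \label{prop:delay}
  Suppose $H$ has a cover by $R=2^t$ walks of length $r$. Then there is a
  connected graph $H'$ with at least $rR$ and at most $O(trR)$ edges such that
  $C(H')\to_{2t+12}C(H)$. If one of the walks never leaves $z$, then every
  vertex of $H'$ is within distance $O(R)$ of $z$.
\end{proposition}

\begin{proof}
  Take for $H'$ the graph that Lemma~\ref{lem:clean} gives for the tree $F$
  above, and apply Lemma~\ref{lem:delay}. Every color is adjacent to a leaf, so
  $G(F)$ and $H'$ are connected. Suppose walk $q$ stays at $z$. Each vertex of
  $F$ is within distance $O(R)$ of some $s_{q,i}$, which is adjacent to $z$ in
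  $G(F)$. The gadgets increase distances by at most a constant factor.
\end{proof}

\subsection{Repeating the delay}
We use Proposition~\ref{prop:delay} in two ways. Many short walks give a long
delay, and two long walks restore a bounded diameter.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let the integer $d\ge1$ be the distance bound of Proposition~\ref{prop:delay}
  for $R=2$. We construct connected graphs $H_i$, with $m_i$ edges, in which
  every vertex is within distance $d$ of $z$. Let $H_0$ be a single edge.

  Given $H_i$, let $t=\lfloor\log m_i\rfloor+1$. Every edge lies on a walk of
  length $d+1$ from $z$, so $H_i$ has a cover by $2^t$ such
  walks. Proposition~\ref{prop:delay} gives a graph $H'$ with $m'=O(m_i\log
  (2m_i))$ edges. Cover $H'$ by two walks of length $2m'$, one that stays at $z$
  and one that traverses every edge twice. The proposition now gives $H_{i+1}$,
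  with all vertices within distance $d$ of $z$. We have
  \[
    m_i<m_{i+1}=O(m_i\log(2m_i)),\qquad
    C(H_{i+1})\to_{k_i}C(H_i)\ \text{ for some }k_i\ge2\log m_i.
  \]

  Let $K$ be the largest index with $13m_K<n$. Apply Lemma~\ref{lem:start} to
  $H_K$, and attach new vertices of degree one to $z$ until there are $n$
  vertices. These can be ignored by (R2). The resulting graph $G$ is connected
  and has at most $2n$ edges and bounded diameter. Moreover $I(G)\to_kC(H_0)$
  for some $k\ge2\sum_{i<K}\log m_i$. One of the charges of $C(H_0)$ has a label
  other than $z$, so the algorithm has not converged after $k$ steps.

  For $i\le K$ we have $\log m_{i+1}-\log m_i\le\Delta$, where $\Delta=\log\log
  n+O(1)$. Hence $\log m_K=(1-o(1))\log n$. Let $J=\lfloor(\log
  m_K)/\Delta\rfloor$. Then $J\le K$ and $\log m_{K-j}\ge(J-j)\Delta$ for $1\le
  j\le J$. Therefore
  \[
    k\ge J(J-1)\Delta=(1-o(1))\frac{\log^2n}{\log\log n}.\qedhere
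  \]
\end{proof}

\section{\label{sec:upper}Upper bound on convergence}
Components evolve independently, so we consider a connected state with least
vertex $z$. Call the current time $0$, and let $A=S_0$ and $a=|A|$. All later
labels lie in $A$. We will show that at most $a/2$ of them are still in use
after $O(\log a\log\log a)$ steps.

In this section, $v-u$ denotes the difference between the ranks of $v$ and $u$
in $A$. For $v\in A$ define its \emph{gap}, its \emph{level}, and the gap of its
label by
\[
  g_k(v)=v-L_k(v),\qquad \lambda_k(v)=\log\max\{g_k(v),1\},\qquad
  \mu_k(v)=g_k(L_k(v)).
\]
Gaps and levels never decrease, and levels lie between $0$ and $\log
a$. Claim~\ref{clm:basic}(c) gives
\begin{equation}
  \label{eq:gap}
  \mu_k(v)\le L_k(v)-L_{k+2}(v)=g_{k+2}(v)-g_k(v).
\end{equation}

We show first that there are few roots, and then that $L_k$ is on average
nearly injective on $S_k$. Finally we show that where gaps grow slowly, the
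logarithm of the ratio $g_k/\mu_k$ grows quickly.

\subsection{Roots}
Let $r_k$ be the number of roots at time $k$.

\begin{lemma}
  \label{lem:roots}
  $r_K\le1+6a/(K-2)$ for every $K\ge3$.
\end{lemma}

\begin{proof}
  Let $\rho\ne z$ be a root at time $K$, and hence at all earlier times. If
  $(v,\rho)\in E_i$ with $i<K$, then $\rho=L_{i+1}(\rho)\le L_i(v)\le\rho$. So
  $L_i(v)=\rho$, and the arc is reversed twice and reappears in $E_{i+2}$. With
  (S2) this shows that a vertex which has the label $\rho$ keeps it through time
  $K-2$. Thus the sets $B_i=\{v\in A:L_i(v)=\rho\}$ are nondecreasing for $i\le
  K-2$, and they contain $\rho$.

  We claim that $B_{k+6}\ne B_k$ whenever $k\ge1$ and $k+6\le K-2$. Suppose that
  $B_k=\cdots=B_{k+6}=B$. Call $B$ and $A\setminus B$ the two \emph{sides}. The
  second side contains $z$.

  For $k\le i\le k+4$, the map $L_i$ takes each side into itself. This is clear
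  for $B$. If $w\in A\setminus B$ had $L_i(w)\in B$, then
  Claim~\ref{clm:basic}(c) would give the arc $(w,\rho)$ by time $i+2$, and $w$
  would join $B$.

  No arc of $E_{k+4}$ joins the two sides. Indeed, an arc from $B$ to $w\in
  A\setminus B$ at time $k+4$ or $k+5$ would become $(w,\rho)$. An arc from
  $w\in A\setminus B$ to $v\in B$ at time $k+4$ would become $(v,L_{k+4}(w))$,
  which is an arc of the kind just excluded.

  From time $1$ on, every arc has its smaller end in $A$. The state is
  connected, so some $u\notin A$ is joined to both sides at time $k+4$. Trace
  these two arcs back to time $k$. An arc $(w,u)\in E_{i+1}$ points up, so it
  comes from $(u,w)\in E_i$ with $w=L_i(u)$. An arc $(u,w)\in E_{i+1}$ points
  down, so it comes from some $(w',u)\in E_i$ with $w=L_i(w')$, and $w'$ is on
  the same side as $w$. Each of the two arcs therefore stays at $u$, keeps its
  side, and alternates in direction.

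  The arc on the side of $B$ enters $u$ at time $k$ or $k+1$ and then becomes
  $(u,\rho)$. So $L_{k+2}(u)=L_{k+3}(u)=\rho$. The other arc enters $u$ at time
  $k+3$ or $k+4$, and it comes from $L_{k+2}(u)$ or $L_{k+3}(u)$. This puts
  $\rho$ in $A\setminus B$, a contradiction.

  It follows that $|B_{K-2}|\ge1+\lfloor(K-3)/6\rfloor\ge(K-2)/6$. For different
  roots these are disjoint subsets of $A$.
\end{proof}

In particular $z$ is the only root at time $6a+3$. After that, every label
other than $z$ decreases within two steps by Claim~\ref{clm:basic}(c). So the
algorithm converges in $O(a)$ steps, and we may assume $a\ge16$. The lemma also
gives
\begin{equation}
  \label{eq:roots}
  \sum_{k=1}^{2a}r_k=O(a\log a).
\end{equation}

\subsection{Repeated labels}
The map $L_k$ takes $S_k$ into itself. Let $\omega_k=|S_k|-|L_k(S_k)|$ measure
how far it is from being injective there.

\begin{lemma}
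  \label{lem:waste}
  $\sum_{k=1}^{2a}\omega_k=O(a\log a)$.
\end{lemma}

\begin{proof}
  For $k\ge1$ let $e_k=|S_{k-1}\setminus S_{k+1}|$, so that $\sum_ke_k\le2a$,
  and let
  \[
    W_k=\{w:(w,v)\in E_k\text{ for some }v\notin S_{k-1}\}.
  \]
  By Claim~\ref{clm:basic}(a) these arcs point up and $W_k\subseteq A$.

  An element of $S_k\setminus L_k(S_k)$ equals $L_k(v)$ for some $v\notin
  S_k$. If $v\notin S_{k-1}$, then (S2) puts $(L_k(v),v)$ in $E_k$ or
  $E_{k+1}$. Hence
  \[
    \omega_k\le|W_k|+|W_{k+1}|+e_k,
  \]
  and it suffices to bound the sum of the $|W_k|$.

  All but at most $e_k$ elements of $W_{k+2}$ lie in $L_k(W_k)$. To see this,
  let $(w',v)\in E_{k+2}$ with $v\notin S_{k+1}$. This up arc comes from
  $(v,w')\in E_{k+1}$ with $w'=L_{k+1}(v)$. That down arc comes from some
  $(w,v)\in E_k$ with $w'=L_k(w)$. Either $w\in W_k$, or $v\in S_{k-1}\setminus
  S_{k+1}$, and each such $v$ accounts for only one $w'$.

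  For each $w'\in W_{k+2}\cap L_k(W_k)$ choose $w\in W_k$ with $L_k(w)=w'$. The
  chosen vertices are distinct. Put $\delta_k=\lambda_{k+2}-\lambda_k$. If $w'$
  is not a root at time $k$, then neither is $w$, and \eqref{eq:gap} gives
  $g_{k+2}(w)\ge g_k(w)+g_k(w')\ge2\sqrt{g_k(w)g_k(w')}$. Taking logarithms and
  rearranging,
  \[
    2\le2\delta_k(w)+\delta_k(w')+\lambda_k(w)-\lambda_{k+2}(w').
  \]
  If $w'$ is a root at time $k$ then $\lambda_k(w')=0$, so the right side is
  still nonnegative. Let $\Lambda_k=\sum_{w\in W_k}\lambda_k(w)$. Summing over
  the chosen pairs,
  \[
    2\bigl(|W_{k+2}|-e_k-r_k\bigr)\le
    3\sum_{v\in A}\delta_k(v)+\Lambda_k-\Lambda_{k+2}+e_k\log a.
  \]
  Now sum over $1\le k<2a$. The terms in $\delta$ and $\Lambda$ telescope to
  $O(a\log a)$, and the terms $r_k$ are bounded by \eqref{eq:roots}. Thus
  $\sum_{k=1}^{2a+1}|W_k|=O(a\log a)$.
\end{proof}

\subsection{Slowly growing gaps}
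\begin{definition}
  A vertex $w\in S_k$ is \emph{quiet} at time $k$ if $g_k(w)>0$ and
  $g_{k+11}(w)\le\frac{65}{64}g_k(w)$. A vertex $v\in S_k$ is \emph{calm} at
  time $k$ if $v$, and every vertex obtained from $v$ by at most four
  applications of maps among $L_k,\ldots,L_{k+9}$, is quiet at time $k$.
\end{definition}

\begin{lemma}
  \label{lem:calm}
  If $v$ is calm at time $k$ and $u=L_k(v)$, then $\mu_{k+2}(v)\le32\mu_k(u)$.
\end{lemma}

\begin{proof}
  Write $g=g_k$. If $w$ is quiet and $k\le i\le k+9$, then \eqref{eq:gap} gives
  \begin{equation}
    \label{eq:steep}
    g(L_i(w))\le\mu_i(w)\le g_{i+2}(w)-g_i(w)\le g(w)/64.
  \end{equation}
  If $L_i(w)$ is also quiet and $k\le j\le k+11$, it follows that
  \begin{equation}
    \label{eq:two}
    w-L_j(L_i(w))=g_i(w)+g_j(L_i(w))\le2g(w).
  \end{equation}

  We follow the label of $v$ at times $k=k_0<k_1<\cdots<k_4$. Given $k_i$, let
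  $u_i=L_{k_i}(v)$. For $i\le3$, Claim~\ref{clm:basic}(c) gives a time
  $j=k_{i+1}\in\{k_i+1,k_i+2\}$ with $(v,x_i)\in E_j$, where
  $x_i=L_{j-1}(u_i)$. Let $y_i=L_{j+1}(x_i)$. Since $j\le k+8$, all the vertices
  $u_i,x_i,y_i$ are quiet. Claim~\ref{clm:zip} gives $y_i\le u_{i+1}\le x_i$ and
  $L_{j+3}(y_i)\le L_j(u_{i+1})$. By \eqref{eq:two} and \eqref{eq:steep},
  \begin{align*}
    u_i-u_{i+1}&\le u_i-y_i\le2g(u_i),\\
    g(u_{i+1})&\le u_{i+1}-L_j(u_{i+1})\le x_i-L_{j+3}(y_i)
      \le2g(x_i)\le g(u_i)/2.
  \end{align*}
  Summing a geometric series gives $u_i-u_4\le4g(u_i)$. Since $k_1\le k+2$ and
  $k_4\ge k+4$,
  \begin{align}
    L_k(v)-L_{k+4}(v)&\le4g(u_0)=4\mu_k(v),\label{eq:advance}\\
    \mu_{k+2}(v)\le L_{k+2}(v)-L_{k+4}(v)&\le4g(u_1)\le8g(x_0).\label{eq:next}
  \end{align}

  So far we have used only vertices obtained from $v$ by at most three maps, so
  \eqref{eq:advance} also holds with $u$ in place of $v$. Now $x_0=L_j(u)$ for
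  $j=k$ or $j=k+1$, and therefore
  \[
    g(x_0)\le\mu_j(u)\le L_j(u)-L_{j+2}(u)\le L_k(u)-L_{k+4}(u)\le4\mu_k(u).
  \]
  Substituting this in \eqref{eq:next} proves the lemma.
\end{proof}

\begin{proposition}
  \label{prop:sum}
  $\sum_{k=1}^{a}|S_k|=O(a\log a\log\log a)$.
\end{proposition}

\begin{proof}
  We first count the vertices that are not calm. A vertex of $S_k$ that is not
  quiet is a root, or has $\lambda_{k+11}-\lambda_k>\log\frac{65}{64}$. The
  second case occurs for $O(\log a)$ values of $k$ per vertex. By
  \eqref{eq:roots}, the numbers $q_k$ of vertices of $S_k$ that are not quiet
  satisfy $\sum_{k=1}^aq_k=O(a\log a)$.

  For any set $Z$ and any $i\ge k$, at most $|Z|+\omega_i+|S_k\setminus S_i|$
  vertices of $S_k$ are mapped into $Z$ by $L_i$. Applying this up to four
  times, for each of a bounded number of sequences of maps, shows that the
  number of vertices of $S_k$ that are not calm is
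  \[
    O\bigl(q_k+\omega_k+\cdots+\omega_{k+9}+|S_k\setminus S_{k+9}|\bigr).
  \]
  Let $U_k$ be a largest set of vertices of $S_{k+2}$ that are calm at time $k$
  and have distinct labels at time $k$, and let $b_k=|S_k|-|U_k|$. The two added
  conditions exclude at most $|S_k\setminus S_{k+2}|+\omega_k$ calm vertices. By
  Lemma~\ref{lem:waste},
  \[
    \sum_{k=1}^ab_k=O(a\log a).
  \]

  For $v\in S_k$ define
  \[
    \gamma_k(v)=\max\Bigl\{1,\ \log\frac{g_k(v)}{\mu_k(v)}-5\Bigr\}
  \]
  if $\mu_k(v)>0$, and $\gamma_k(v)=1$ otherwise. Then $1\le\gamma_k(v)\le\log
  a$. Let $v\in U_k$ and $u=L_k(v)$. Since $v$ is calm, $\mu_k(v)$, $\mu_k(u)$,
  and $\mu_{k+2}(v)$ are positive. By \eqref{eq:steep}, both $\gamma_k(v)$ and
  $\gamma_k(u)$ equal the second term of the maximum. Using
  Lemma~\ref{lem:calm} and $\mu_k(v)=g_k(u)$,
  \[
    \gamma_{k+2}(v)\ge\log\frac{g_k(v)}{32\mu_k(u)}-5
    =\gamma_k(v)+\gamma_k(u)\ge2\sqrt{\gamma_k(v)\gamma_k(u)}.
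  \]

  Let $\Psi_k=\sum_{v\in S_k}\log\gamma_k(v)$, which lies between $0$ and
  $a\log\log a$. Take logarithms in the last inequality and sum over $U_k$. Each
  of $U_k$ and $L_k(U_k)$ omits exactly $b_k$ vertices of $S_k$, so
  \[
    \Psi_{k+2}\ge|S_k|-b_k+\Psi_k-b_k\log\log a.
  \]
  Summing over $1\le k\le a$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  The sizes $|S_k|$ never increase. By Proposition~\ref{prop:sum} there is a
  constant $c$ with $k|S_k|\le ca\log a\log\log a$ for $1\le k\le a$. If $a$
  exceeds a suitable constant, we may take $k=\lceil2c\log a\log\log a\rceil$,
  and then $|S_k|\le a/2$. The starting state was arbitrary, so the argument can
  be repeated. After at most $\log n$ such periods, each of $O(\log n\log\log
  n)$ steps, the number of labels is bounded by a constant. The remark after
  Lemma~\ref{lem:roots} then gives convergence in $O(1)$ further steps.
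\end{proof}

\section{\label{sec:pram}PRAM and Stream-Sort bounds}
The algorithm can stop when two consecutive steps change no label. Indeed,
suppose $L_k=L_{k+1}=L_{k+2}=L$. Claim~\ref{clm:basic}(c) gives $L(L(v))=L(v)$
for all $v$. Applying Claim~\ref{clm:basic}(b) to an arc $(v,u)\in E_k$ and to
the arc that replaces it gives $L(u)\le L(v)\le L(u)$. So $L$ is constant on
each component and equals its minimum.

\begin{theorem}
  \label{thm:models}
  Algorithm~\ref{alg:core} finds the connected components of $G$ in
  $O(\log^2n\log\log n)$ time with $O(m+n)$ processors on a Combining CRCW
  PRAM. In Stream-Sort it takes $O(\log^2n\log\log n)$ passes and $O(\log n)$
  bits of memory.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:upper} it suffices to implement one step at constant
  cost. On the PRAM, use one processor per arc and per vertex, and combine the
  writes to each label by minimum, as in~\cite{burkhardt}. In Stream-Sort, keep
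  the arcs together with a marked pair $(v,\text{previous label of }v)$ for each
  vertex, initially $(v,v)$. After a lexicographic sort, the first pair of $v$
  gives its current label. One pass then writes the new arcs and marked pairs
  and detects whether a label has changed.
\end{proof}

By Theorem~\ref{thm:lower}, these implementations need $\Omega(\log^2n/\log\log
n)$ time or passes in the worst case. In particular, the $O(\log n)$ time bound
of~\cite[Theorem~1]{burkhardt}, which was conditional on the conjecture, does
not hold.

\appendix
\section{\label{sec:start}From two arcs to one}
\begin{proof}[Proof of Lemma~\ref{lem:start}]
  Replace each edge $\{\mathtt x,\mathtt y\}$ of $H$, with $\mathtt x<\mathtt
  y$, by twelve new vertices
  \[
    \mathtt1<\mathtt2<\mathtt3<\mathtt4<\mathtt5<\mathtt a<\mathtt b<\mathtt c
    <\mathtt d<\mathtt e<\mathtt f<\mathtt g,
  \]
  all larger than the vertices of $H$, and the two paths \texttt{1-2-3-4-5-y}
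  and \texttt{x-a-b-c-d-e-f-g-3}. As long as $\mathtt x$ and $\mathtt y$ are
  roots, this gadget evolves independently of the others. Its labels are as
  follows.
  \begin{center}
  \ttfamily
  \begin{tabular}{c|cccccccccccc}
    \toprule
    \textrm{time} & 1&2&3&4&5&a&b&c&d&e&f&g \\
    \midrule
    $0$   & 1&1&2&3&y&x&a&b&c&d&e&3 \\
    $1$   & 1&1&1&y&y&x&x&a&b&c&3&2 \\
    $2$   & 1&y&y&y&y&x&x&x&3&2&3&1 \\
    $3$   & y&y&y&y&y&x&x&x&x&x&y&y \\
    $4,5$ & y&x&x&y&y&x&x&x&x&x&y&y \\
    \bottomrule
  \end{tabular}
  \end{center}
  We record the history of each of the $26$ arcs as a word $w_0w_1\cdots w_6$,
  where the arc at time $k$ is $(w_k,w_{k+1})$. Thus $w_{k+2}=w_k$ if
  $L_k(w_k)=w_{k+1}$, and $w_{k+2}=L_k(w_k)$ otherwise.
  \begin{center}
  \ttfamily
  \begin{tabular}{cc@{\qquad}cc@{\qquad}cc}
    \toprule
    12121y1 & 2121y1y & xaxaxax & axaxaxa & decexex & edeb2x2 \\
    23131y1 & 3231y1y & abxbxbx & babxbxb & efd3dyx & fefc3x3 \\
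    342y2yx & 4341y1y & bcacxcx & cbcxcxc & fge2eyx & gf3fyfy \\
    453y3yx & 54y4y4y & cdbdxdx & dcda3x3 & g3g1gyg & 3g2gygy \\
    5y5y5y5 & y5y5y5y & & & & \\
    \bottomrule
  \end{tabular}
  \end{center}
  The two tables are checked together by induction on time. The labels at time
  $k$ determine the next letter of each word, and the new arcs determine the
  next row of labels.

  No down arc leaves a vertex of $H$ before time $5$, so these vertices are
  indeed roots through time $4$. At time $5$ the only arc of the gadget with both
  ends in $H$ is $(\mathtt y,\mathtt x)$. The vertices \texttt a, \texttt b,
  \texttt c are charges on \texttt x, and \texttt1, \texttt5, \texttt g are
  charges on \texttt y. The other six new vertices form a pendant set. Every
  vertex of $H$ lies on an edge, so (R1) and (R3) leave exactly $C(H)$.
\end{proof}

\section{\label{sec:clean}Removing the charges from a tree}
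We first describe how to make an arc appear at a later time. A \emph{timer of
order $0$} between $x<y$ is the edge $\{x,y\}$. To get a timer of order $j+1$
from one of order $j$, replace each edge $\{x',y'\}$, with $x'<y'$, by a path
$x',c,d,y'$. Here $c<d$ are new vertices, larger than all earlier ones.

\begin{claim}
  \label{clm:timer}
  Suppose a graph $G'$ contains a timer of order $j\ge1$ between $x<y$ whose
  inner vertices have no other edges. In the run from $C(G')$, up to deletions
  by (R1) and (R3), the only effects of the timer are to put charges on $x$ and
  $y$ at times $2,4,\ldots,2j$ and to add the arc $(y,x)$, with its label
  update, at time $2j$.
\end{claim}

\begin{proof}
  The arcs of a path $x',c,d,y'$ added in the last stage evolve as
  \[
    (c,x'),\,(d,y'),\,(d,c)\ \longmapsto\ (x',c),\,(y',d),\,(c,y')
    \ \longmapsto\ (c,L_1(x')),\,(d,L_1(y')),\,(y',x').
  \]
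  The labels of $c$ and $d$ are $x'$ and $y'$ at times $0$ and $1$. So their
  charges move to $x'$ and $y'$, and at time $2$ the set $\{c,d\}$ is
  pendant. The older inner vertices are roots at times $0$ and $1$. After
  deletions we have the down arcs of a timer of order $j-1$, with a charge on
  each of its vertices. Nothing was assumed about the labels of $x$ and $y$, so
  the argument can be repeated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
  Replace each edge $\{s,x(s)\}$ by a timer of order $3$. Replace the edge of
  $F$ between a vertex $b$ and its parent $u$ as follows. Add a vertex $a=a(b)$
  immediately below $b$ in the order, so that $u<a<b$. Add vertices
  $f_5<f_4<\cdots<f_0<h$ above all vertices of $F$, and the path
  \[
    u,\ a,\ f_0,\ f_1,\ f_2,\ f_3,\ f_4,\ f_5.
  \]
  Join $h$ to $b$ and to $f_3$ by timers of order $1$. This defines $G'$.

  Put $a'=a(u)$ if $u\ne z$, and $a'=z$ otherwise. We follow all gadgets at
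  once. The trace below shows inductively that every tree vertex $b\ne z$ is a
  root through time $3$ and has label $a(b)$ at times $4$ and $5$. In particular
  $L_4(u)=L_5(u)=a'$. Timers are handled by Claim~\ref{clm:timer}. Charges are
  updated every two steps by \eqref{eq:charge}, and duplicates are deleted. The
  arcs of a charge are listed only after it splits.

  \begin{description}
  \item[Time 0.] The arcs are $(a,u)$, $(f_0,a)$, $(f_0,f_1)$, $(f_1,f_2)$,
    $(f_2,f_3)$, $(f_3,f_4)$, $(f_4,f_5)$. Every vertex has a charge.

  \item[Time 1.] The arcs are $(u,a)$, $(a,f_0)$, $(f_1,a)$, $(f_2,f_1)$,
    $(f_3,f_2)$, $(f_4,f_3)$, $(f_5,f_4)$. The label of $f_1$ has changed from
    $f_2$ to $a$.

  \item[Time 2.] The arcs are $(a,u)$, $(f_0,u)$, $(a,f_1)$, $(f_1,f_3)$,
    $(f_2,f_4)$, $(f_3,f_5)$, $(f_4,f_5)$. The timers add $(h,b)$ and
    $(h,f_3)$. The charge $v_1$ that was on $f_1$ has split, giving $(f_2,v_1)$
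    and $(v_1,a)$. There are charges on $u,a,b,f_3,f_4,f_5,h$. Delete the
    pendant vertex $f_0$.

  \item[Time 3.] The arcs are $(u,a)$, $(f_1,u)$, $(f_3,a)$, $(f_4,f_2)$,
    $(f_5,f_3)$, $(f_5,f_4)$, $(b,h)$, $(f_3,b)$, $(v_1,f_4)$, $(a,v_1)$. Of the
    vertices that had charges at time $2$, only $f_3$ has changed its label,
    from $f_5$ to $a$.

  \item[Time 4.] The arcs are $(a,u)$, $(u,f_1)$, $(a,f_3)$, $(f_2,f_5)$,
    $(f_3,f_5)$, $(f_4,f_5)$, $(h,b)$, $(b,a)$, $(f_4,a)$, $(v_1,u)$. So $b$ and
    $f_4$ now have label $a$. The charge $v_2$ that was on $f_3$ has split,
    giving $(f_5,v_2)$ and $(v_2,a)$. There are charges on $u,b,f_5$, and none
    on $a$. Delete the pendant set $\{f_1,f_2,h,v_1\}$.

  \item[Time 5.] The arcs are $(u,a)$, $(f_3,u)$, $(f_5,a)$, $(a,b)$,
    $(a,f_4)$, $(v_2,f_5)$, $(a,v_2)$. The label of $f_5$ has changed to $a$.

  \item[Time 6.] The arcs are $(a,a')$, $(u,f_3)$, $(a,f_5)$, $(b,u)$,
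    $(f_4,u)$, $(f_5,a)$, $(v_2,u)$. The charge $v_3$ that was on $f_5$ has
    split, giving $(f_5,v_3)$ and $(v_3,a)$. The charges on $b$ and $u$ have
    moved to $a$ and $a'$. Delete the pendant set $\{f_3,f_4,v_2\}$.
  \end{description}

  Let $P$ consist of the vertices $a,f_5,v_3$ of all gadgets and the charges on
  the vertices $a$. At time $6$ the only neighbor of $P$ outside $P$ is $z$, so
  we delete $P$ by (R2). What remains of each gadget is the arc $(b,u)$.

  The timers of order $3$ put only duplicate charges on leaves and colors at
  times $2$ and $4$. At time $6$ they add the arcs $(s,x(s))$ and put a charge
  on each leaf. The colors have been roots throughout and still have their
  charges. The state that remains is $D(F)$.
\end{proof}

\end{document}
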